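# A short proof of asymptotic normality for conditional likelihood estimation in single-index models with a heavy-tailed kernel

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bolancé, Cao and Guillen state that the maximiser of a leave-one-out kernel likelihood is an asymptotically normal estimator of the index in a conditional density model. Their hypotheses are contradictory as printed, and a Gaussian example shows that they are insufficient once the misprints are corrected. Their conclusion is proved here, for the same untrimmed estimator and with the same covariance matrix, under additional assumptions: a kernel with polynomial tails, a compact parameter set with a well-separated maximum, moment and derivative bounds, and a condition linking the bandwidths to the tails of the data. The proof controls both the gradient and the Hessian of the likelihood through a Hellinger risk bound.

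**JEL classification:** C13, C14

**Keywords:** conditional density, Hellinger distance, leave-one-out likelihood, single-index model.

## 1 Introduction

In a conditional single-index model, the law of a response $Y$ depends on a covariate vector $X\in\mathbb R^d$, $d\ge2$, through one linear combination:

$$f(y|\mathbf x)=f_{\theta_0}(y|\theta_0^\top\mathbf x).\tag{1}$$

Here $f_\theta(\cdot|t)$ is the unknown density of $Y$ given $\theta^\top X=t$. The vector $\theta_0$ can be estimated by inserting a kernel estimator of $f_\theta$ into the likelihood.

Delecroix et al. (2003) established the efficiency of an estimator of this kind. Bouaziz and Lopez (2010) treated censored responses, using a fourth-order kernel, trimming, a preliminary estimator and empirical process theory. Strzalkowska-Kominiak and Cao (2013) also studied the censored case. More recently, Xu et al. (2026) analysed a related residual likelihood, protected by a ridge and a floor, under a Gaussian design.

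Bolancé, Cao and Guillen (2018), hereafter BCG, use a nonnegative kernel, two bandwidths and no trimming. Their main result, Theorem 3, is asymptotic normality. Its proof has ten lemmas and splits the error in the gradient into eight terms, which are then split again. All comments here concern that working paper; I have not compared it with the journal version (Bolancé et al., 2024).

That theorem needs repair. Its printed conditions cannot hold, and with the evident corrections it is false (Section 3). **This paper therefore proves the whole conclusion for the unchanged estimator, but not under BCG's hypotheses alone.** It also assumes a kernel with polynomial tails, global identification on a compact set, moment and derivative bounds, and a lower bound on the bandwidths that depends on the tails of the data. These assumptions are sufficient and are not claimed to be minimal. In particular, they exclude the Gaussian kernel.

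The simplification comes from one estimate: the kernel density estimator has squared Hellinger risk $o(n^{-1/2})$. This rate is fast enough for the derivatives to converge by interpolation, so the Hessian is never computed. The same rate controls the bias of the gradient, because a derivative integrates to zero. There is no expansion of reciprocal densities, no U-statistic calculation and no empirical process theory. Beyond elementary analysis and probability, only Burkholder's inequality and the central limit theorem are used.

Several ingredients are borrowed. Heavy-tailed kernels in likelihood criteria come from Hall (1987) and Hall and Morton (1993). Kernels with a bounded logarithmic derivative, and leave-one-out variance bounds, are used by Schick (1987); see also Chen et al. (2022). Jiang and Zhang (2009) and Wibisono et al. (2024) pass from Hellinger bounds to score bounds for Gaussian mixtures. The counting in Lemma 2 is in the spirit of Stone (1977), and the interpolation is of Landau–Kolmogorov type. Splitting the covariates into a conditional mean and a residual is standard, and is also done by Xu et al. (2026). Theorem 1 and the formula for the score are in BCG and are proved again here.

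Section 2 defines the estimator and states the results. Section 3 examines the conditions in a Gaussian model, and Section 4 concludes. The proofs are in Appendices A and B.

## 2 The estimator

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of a pair $(X,Y)$ satisfying (1). The scale of the index is fixed by $\theta_1=1$. The parameter set $\Theta$ is a compact subset of this hyperplane, with $\theta_0$ in its relative interior. Gradients and Hessians, marked $[1]$ and $[2]$, refer to the $d-1$ free coordinates, as do limit laws.

Let $V$ consist of the last $d-1$ coordinates of $X$, and put

$$T=\theta_0^\top X,\qquad m(t)=E(V|T=t),\qquad U=V-m(T).$$

By (1), $X$ and $Y$ are independent given $T$. Hence

$$E(U|T,Y)=0,\qquad E(|U|^2|T,Y)=E(|U|^2|T).\tag{2}$$

### 2.1 Population conditional likelihood

The expected log-likelihood and the score are

$$l(\theta)=E\log f_\theta(Y|\theta^\top X),\qquad S=\nabla_\theta\log f_\theta(Y|\theta^\top X)\big|_{\theta=\theta_0}.$$

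For $\theta$ near $\theta_0$ we take $f_\theta=p_\theta/g_\theta$, where $p_\theta(t,y)$ is the density of $(\theta^\top X,Y)$ and $g_\theta(t)$ is the density of $\theta^\top X$.

### 2.2 Leave-one-out likelihood estimation

Let $K$ be a kernel, write $K_h(u)=K(u/h)/h$, and let $h_1,h_2$ be deterministic bandwidths. Define

$$\hat r^{-i}(t,y)=\frac1{n-1}\sum_{j\ne i}K_{h_1}(t-\theta^\top X_j)K_{h_2}(y-Y_j),\qquad 
\hat s^{-i}(t)=\frac1{n-1}\sum_{j\ne i}K_{h_1}(t-\theta^\top X_j).$$

The estimator $\hat\theta_n$ is any measurable maximiser over $\Theta$ of BCG's criterion

$$\hat l_n(\theta)=\frac1n\sum_{i=1}^n\log\frac{\hat r^{-i}(\theta^\top X_i,Y_i)}{\hat s^{-i}(\theta^\top X_i)}.$$

### 2.3 Main results

The first result needs one condition.

**B1:** $l(\theta)$ is finite for every $\theta\in\Theta$.

**Theorem 1.** *Under B1, $\theta_0$ maximises $l$ over $\Theta$.*

The next four conditions take the place of BCG's A3–A7. Their A2 follows from (2).

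**B2:** The function $l$ is twice differentiable at $\theta_0$, and $l^{[2]}(\theta_0)$ is negative definite. For every $\eta>0$, $\sup\{l(\theta):\theta\in\Theta,\ |\theta-\theta_0|\ge\eta\}<l(\theta_0)$.

**B3:** All moments of $X$ are finite, $E|Y|^\alpha<\infty$ for some $\alpha>0$, and $E(|U|^2|T)$ is bounded.

**B4:** $nh_1^8\to0$, $nh_2^8\to0$ and $nh_1^6\to\infty$.

**B5:** The derivatives $m',m'',m'''$ are continuous and bounded. For $\theta$ in a neighbourhood $\Theta_0\subset\Theta$ of $\theta_0$, the density $p_\theta(t,y)$ is uniformly bounded, $C^1$ in $(\theta,t,y)$, $C^3$ in $t$ and $C^2$ in $y$. With the convention $0/0=0$,

$$\sup_{\theta\in\Theta_0}\iint\frac{(\partial_tp_\theta)^2+(\partial_t^2p_\theta)^2+(\partial_t^3p_\theta)^2+(\partial_y^2p_\theta)^2}{p_\theta}\,dt\,dy<\infty .$$

The same holds for $g_\theta$, with $y$ deleted.

Condition B4 is weaker than the corrected A4, which requires $nh_2^4\to0$. The last two conditions have no counterpart in A1–A7.

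**B6:** $K$ is an even $C^\infty$ probability density. For some $\nu>7$, some positive constants $c,C,C_s$ and all $s\ge1$,

$$c(1+|u|)^{-\nu}\le K(u)\le C(1+|u|)^{-\nu},\qquad (1+|u|)|K^{(s)}(u)|\le C_sK(u).$$

**B7:** Uniformly over $\theta\in\Theta_0$,

$$\iint\min\{p_\theta,(nh_1h_2)^{-1}\}\,dt\,dy+\int\min\{g_\theta,(nh_1)^{-1}\}\,dt=o(n^{-1/2}).$$

Every Student density with more than six degrees of freedom satisfies B6. For bounded data, B7 follows from B4 and $nh_1^2h_2^2\to\infty$. No density is assumed to be bounded away from zero.

**Theorem 2.** *Under B1–B7, $\hat\theta_n\to\theta_0$ in probability.*

**Theorem 3.** *Under B1–B7,*

$$\sqrt n(\hat\theta_n-\theta_0)\xrightarrow{d}\mathcal N(0,\Sigma_2\Sigma_1\Sigma_2^\top),\qquad \Sigma_1=E(SS^\top),\quad\Sigma_2=[l^{[2]}(\theta_0)]^{-1}.$$

## 3 Study of a Gaussian model

Let $X\sim\mathcal N(0,I_2)$ and $Y=\theta_0^\top X+e$, where $e$ is an independent standard normal variable and

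$$\theta_0=(1,1)^\top,\qquad\Theta=\{(1,b)^\top:0\le b\le2\}.\tag{3}$$

### 3.1 Verification of the conditions

Here $m(t)=t/2$, $E(U^2|T)=1/2$ and

$$l(\theta)=\text{const}-\tfrac12\log\{1+(1-b)^2/(1+b^2)\}.$$

The densities $p_\theta$ are normal, with covariances in a compact set of nonsingular matrices. Thus B1–B3 and B5 hold.

Truncating these densities, or their marginals, at a small height $\varepsilon$ leaves mass $O(\varepsilon\log(1/\varepsilon))$. Given B4, condition B7 therefore holds whenever $\sqrt n\,h_1h_2/\log n\to\infty$. For example, with $h_2=n^{-3/10}$ and a kernel satisfying B6, Theorem 3 covers BCG's whole range $n^{-1/6}\ll h_1\ll n^{-1/8}$.

### 3.2 Insufficiency of the original conditions

BCG's A4 is printed with $\sqrt{n^4}h_1^4\to0$, which contradicts its requirement $nh_1^6\to\infty$. Their A7 asks for a positive definite Hessian at a maximum. Following the use made of it in their Lemma 5, I read A4 as

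$$\sqrt n\,h_1^4\to0,\qquad\sqrt n\,h_2^2\to0,\qquad nh_1^6\to\infty.\tag{4}$$

I read A7 as negative definiteness near $\theta_0$ in the free coordinates. Their other conditions require a finite expected log-likelihood, the first identity in (2), second moments of $X$, and differentiability of $m$ and the densities. Model (3) satisfies all of these.

**Proposition 1.** *In model (3), take $h_1=n^{-1/7}$. Both of the following choices satisfy (4).*

*a) If $K\ge0$ has compact support and $h_2=n^{-3/10}$, then, with probability tending to one, $\hat l_n(\theta)$ is $-\infty$ or undefined for every $\theta$.*

*b) If $K$ is the standard normal density and $h_2=\exp(-n)$, then $\hat\theta_n\to(1,1/2)^\top\ne\theta_0$ in probability.*

In part a), all of B1–B7 hold except B6, so some restriction on the kernel is unavoidable. The corresponding difficulty in likelihood cross-validation goes back to Schuster and Gregory (1981). Part b) shows that requiring a smooth positive kernel does not rescue the original statement.

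## 4 Conclusions

Under B1–B7, the untrimmed estimator has the normal limit announced by BCG, and the proof reduces to a Hellinger bound and to bounds on the influence of one observation. The result does not cover the Gaussian kernel or covariates with only two moments. As in BCG's theorem, the bandwidths are deterministic.

## Appendix A Proofs of Theorems 1–3

**Proof of Theorem 1.** By (1) and Jensen's inequality,
$$l(\theta)-l(\theta_0)\le\log E\{f_\theta(Y|\theta^\top X)/f(Y|X)\}\le0.\qquad\blacksquare$$

**Proof of Theorem 3.** By Lemma 3 below, $\hat\theta_n$ lies in a small ball about $\theta_0$ inside $\Theta$ with probability tending to one. On that event,

$$0=\hat l_n^{[1]}(\theta_0)+\Big[\int_0^1\hat l_n^{[2]}\big(\theta_0+s(\hat\theta_n-\theta_0)\big)\,ds\Big](\hat\theta_n-\theta_0).$$

The same lemma shows that the matrix in brackets tends in probability to $l^{[2]}(\theta_0)$. Lemma 4 and the central limit theorem give $\sqrt n\,\hat l_n^{[1]}(\theta_0)\xrightarrow{d}\mathcal N(0,\Sigma_1)$. The result follows from Slutsky's lemma. ∎

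**Notation for the lemmas.** Assume B1–B7. Constants $c,C$ do not depend on $n$ or $\theta$. Since B7 forces $nh_1h_2\to\infty$, we may assume $n^{-1/6}\le h_1\le1$ and $n^{-1}\le h_2\le1$. Write

$$z=(t,y),\quad Z_i=(\theta^\top X_i,Y_i),\quad p=p_\theta,\quad k(z)=K_{h_1}(t)K_{h_2}(y),\quad\varepsilon=(nh_1h_2)^{-1}.$$

The criterion $\hat l_n$ equals

$$F_n(\theta)=\frac1n\sum_i\log\hat r^{-i}(Z_i)$$

minus the analogous average for $\hat s^{-i}$. Every argument about $F_n$ applies to this marginal term after deleting $y$ and $h_2$ and replacing $p_\theta$ by $g_\theta$. Each argument is therefore written once.

By symmetry it is enough to leave out the last observation. Put

$$\hat r=\hat r^{-n},\qquad\Delta=\sqrt{\hat r}-\sqrt p,\qquad w_j(z)=\frac{k(z-Z_j)}{(n-1)\hat r(z)}\quad(j<n).$$

Then $\sum_jw_j=1$ and $\int w_j\hat r=1/(n-1)$. Integrals and the $L^2$ norm $\|\cdot\|$ refer to Lebesgue measure.

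By B6, the function $\kappa=K_{h_1}'/K_{h_1}$ satisfies $|\kappa(t)|\le C/(h_1+|t|)$. At $\theta=\theta_0$, define

$$\lambda(z)=m'(t)+\sum_jw_j(z)\{m(t)-m(T_j)\}\kappa(t-T_j),$$

so that

$$\hat a:=\lambda\hat r=\frac1{n-1}\sum_j\partial_t\big[\{m(t)-m(T_j)\}k(z-Z_j)\big].\tag{5}$$

Since $m$ is Lipschitz, the $j$th summand in (5) is bounded by $Ck(z-Z_j)$, and $|\lambda|\le C$.

**Lemma 1.** *Uniformly on $\Theta_0$, $E\|\Delta\|^2=o(n^{-1/2})$. At $\theta_0$, also*

$$E\int|\lambda|^2(p+\hat r)=o(n^{-1/2}),\qquad E\int\sum_jw_j^2\,p=o(n^{-1/2}).$$

**Proof.** *A smoothing inequality.* Let $\rho\ge0$ be integrable on $\mathbb R$ and let $h\le1$. Suppose that the $C^2$ functions $\phi_t$ satisfy $|\phi_t''(s)|\le(1+|t-s|)\beta(s)$, where $\int\beta^2/\rho<\infty$. Since $K$ is even, Taylor's formula gives

$$(K_h*\phi_t)(t)-\phi_t(t)=h^2\int\phi_t''(t-hu)M(u)\,du,$$

where $M(u)=\int_{|u|}^\infty(v-|u|)K(v)\,dv\le C(1+|u|)^2K(u)$. By Cauchy–Schwarz, the square of this expression is at most

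$$Ch^4(K_h*\rho)(t)\int(\beta^2/\rho)(t-hu)\,(1+|u|)^6K(u)\,du.$$

As $\nu>7$, it follows that

$$\int\frac{|(K_h*\phi_t)(t)-\phi_t(t)|^2}{(K_h*\rho)(t)}\,dt\le Ch^4\int\frac{\beta^2}\rho.\tag{6}$$

*Bias.* Let $\mathcal K_1$ denote convolution with $K_{h_1}$ in $t$, and $\mathcal K_2$ convolution with $K_{h_2}$ in $y$. Then $\bar r:=E\hat r=\mathcal K_2\mathcal K_1p$. Applied to the sections of $p$, (6) and B5 give

$$\int(\mathcal K_ip-p)^2/\mathcal K_ip\le Ch_i^4,\qquad i=1,2.$$

By Cauchy–Schwarz, for any function $A$,

$$\int|\mathcal K_2A|^2/\bar r\le\int|A|^2/\mathcal K_1p.\tag{7}$$

Take $A=\mathcal K_1p-p$ and use $(\sqrt u-\sqrt v)^2\le(u-v)^2/u$. The triangle inequality through $\sqrt{\mathcal K_2p}$ yields

$$\|\sqrt{\bar r}-\sqrt p\|^2\le C(h_1^4+h_2^4).\tag{8}$$

At $\theta_0$, take expectations in (5) and integrate by parts. This gives $\bar a:=E\hat a=\mathcal K_2A$, where now $A(t,y)=(K_{h_1}*\phi_t)(t)$ and

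$$\phi_t(s)=\{m'(t)-m'(s)\}p(s,y)+\{m(t)-m(s)\}\partial_sp(s,y).$$

Here $\phi_t(t)=0$ and $|\phi_t''(s)|\le C(1+|t-s|)\sum_{i=0}^3|\partial_s^ip(s,y)|$. Hence (6) and (7) give $\int|\bar a|^2/\bar r\le Ch_1^4$.

*Variance.* Since $k\le C/(h_1h_2)$, both $E(\hat r-\bar r)^2$ and $E|\hat a-\bar a|^2$ are at most $C\varepsilon\bar r$. Considering the cases $\hat r\ge\bar r/4$ and $\hat r<\bar r/4$ separately shows that

$$|\lambda|^2\hat r\le4|\hat a|^2/\bar r+C(\sqrt{\hat r}-\sqrt{\bar r})^2.$$

Both expectations in the next display are also at most $C\bar r$. Therefore

$$E(\sqrt{\hat r}-\sqrt{\bar r})^2\le C\min(\bar r,\varepsilon),\qquad E(|\lambda|^2\hat r)\le4|\bar a|^2/\bar r+C\min(\bar r,\varepsilon).$$

Now $\min(\bar r,\varepsilon)\le2\min(p,\varepsilon)+2(\sqrt{\bar r}-\sqrt p)^2$. Integrating and using (8), B4 and B7, we find that $E\|\Delta\|^2$ and $E\int|\lambda|^2\hat r$ are $o(n^{-1/2})$. So is $E\int|\lambda|^2p$, because $p\le2\hat r+2\Delta^2$.

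Finally, $\sum_jw_j^2\le\max_jw_j\le\min(1,C\varepsilon/\hat r)$. Thus $p\sum_jw_j^2$ is at most $C\min(p,\varepsilon)$ where $p\le4\hat r$, and at most $4\Delta^2$ elsewhere. ∎

Write $W\preceq b_n$ if $(E|W|^q)^{1/q}=O(n^\eta b_n)$ for all $q\ge1$ and $\eta>0$, uniformly in $\theta$ and in any indices. Since $q$ may be taken large, this relation is preserved by maxima over polynomially many variables. By B3,

$$R:=\max_i|X_i|\preceq1,\qquad\Lambda:=\log(n+R+\max_i|Y_i|)\preceq1.$$

By B6, $|\log k(Z_i-Z_j)|\le C\Lambda$. Also, each $\theta$-derivative of order $s$ of $\hat r^{-i}(Z_i)$ is bounded by $C_s(R/h_1)^s\hat r^{-i}(Z_i)$. The chain rule therefore gives

$$\sup_\theta|\partial_\theta^sF_n(\theta)|\le C_s(R/h_1)^s\preceq n^{s/6},\qquad s\ge1.\tag{9}$$

**Lemma 2.** *We have $\sup_\Theta|F_n-EF_n|\preceq n^{-1/2}$. At $\theta_0$, also $\max_j\int w_jp\preceq n^{-1}$.*

**Proof.** Fix $\theta$ and $j$. Partition the plane into cells according to the integer parts of

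$$\log_2(1+|t-\theta^\top X_j|/h_1)\quad\text{and}\quad\log_2(1+|y-Y_j|/h_2).$$

The disc $\{|z|\le v\}$ meets at most $C\log^2(n+v+|Z_j|)$ cells. By the triangle inequality and B6,

$$k(z-\tilde z)\ge c\,k(z-Z_j)\quad\text{whenever $z$ and $\tilde z$ lie in the same cell.}\tag{10}$$

Deleting from $nF_n$ the $j$th summand, and all kernel terms involving $Z_j$, changes it by

$$\log\hat r^{-j}(Z_j)+\sum_{i\ne j}\log\Big(1+\frac{k(Z_i-Z_j)}{\sum_{j'\ne i,j}k(Z_i-Z_{j'})}\Big).$$

Each logarithm is at most $C\Lambda$ in absolute value. By (10), a cell containing $N\ge2$ of the points $Z_i$, $i\ne j$, contributes at most $CN/(N-1)\le 2C$. At most $C\Lambda^2$ cells are occupied, so the total change is at most $C\Lambda^3$.

What remains after the deletion does not depend on observation $j$. Hence the $j$th Doob martingale difference $D_j$ of $nF_n$ satisfies $D_j\preceq1$. Burkholder's (1973) inequality states that martingale differences satisfy

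$$E\Big|\sum_jD_j\Big|^q\le C_qE\Big(\sum_jD_j^2\Big)^{q/2},\qquad q\ge2.$$

Thus $F_n(\theta)-EF_n(\theta)\preceq n^{-1/2}$. Taking the maximum over a $1/n$-net of $\Theta$ and using (9) with $s=1$ proves the first claim.

For the second claim, condition on $Z_j$. A cell $Q$ of $p$-mass $\pi>0$ contains $N\sim\mathrm{Bin}(n-2,\pi)$ of the points $Z_i$, $i\ne j,n$. By (10), $\int_Qw_jp\le C\pi/(1+N)$. For every positive integer $q$, the binomial formula gives

$$E(1+N)^{-q}\le E\frac{q!}{(N+1)\cdots(N+q)}\le\frac{q!}{\{(n-1)\pi\}^q}.$$

Each cell thus contributes at most $C_q/n$ in conditional $L^q$ norm. Sum over the at most $C\log^2(n+|Z_j|)$ cells that meet $\{|z|\le n^{1/\alpha}\}$. The rest of the plane has $p$-mass at most $C/n$, by Markov's inequality. Hence $\int w_jp\preceq n^{-1}$, and we may take the maximum over $j$. ∎

**Lemma 3.** *Let $\delta=n^{-1/5}$. Then $\hat\theta_n-\theta_0=o_P(\delta)$ and*

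$$\sup_{|\theta-\theta_0|\le\delta}|\hat l_n^{[2]}(\theta)-l^{[2]}(\theta_0)|=o_P(1).$$

**Proof.** *Values of the criterion.* The ratio $\hat r^{-n}/\hat s^{-n}$ is a conditional density that is independent of $(X_n,Y_n)$. Jensen's inequality, as in Theorem 1, gives $E\hat l_n\le l$ on $\Theta$.

On $\Theta_0$, $l-E\hat l_n$ equals $E\int p\log(p/\hat r)$ minus its nonnegative marginal analogue. Put $L=\log_+(p/\hat r)$, and apply the elementary inequality

$$x\log x-x+1\le C(1+\log_+x)(\sqrt x-1)^2$$

to $x=p/\hat r$. Since $\Delta^2\le p$ where $L>0$,

$$E\int p\log\frac p{\hat r}\le CE\int(1+L)\Delta^2\le Cn^{1/10}E\|\Delta\|^2+CE\big[L(Z_n)1\{L(Z_n)>n^{1/10}\}\big].$$

The first term is $o(\delta^2)$ by Lemma 1. The second is $O(n^{-1})$, because $L(Z_n)\le C\Lambda\preceq1$. Together with Lemma 2, this gives

$$\sup_\Theta(\hat l_n-l)\le o_P(\delta^2),\qquad\sup_{\Theta_0}|\hat l_n-l|=o_P(\delta^2).\tag{11}$$

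Hence $l(\hat\theta_n)\ge l(\theta_0)-o_P(\delta^2)$. By Theorem 1, $l^{[1]}(\theta_0)=0$. Condition B2 and the boundedness of $\Theta$ then give $l(\theta)\le l(\theta_0)-c|\theta-\theta_0|^2$ on $\Theta$. This proves the first claim.

*The Hessian.* On the unit ball, define

$$G_n(u)=\delta^{-2}\{\hat l_n(\theta_0+\delta u)-l(\theta_0)\},\qquad G(u)=\tfrac12u^\top l^{[2]}(\theta_0)u.$$

By (11) and B2, $G_n\to G$ uniformly in probability. By (9), the derivatives of $G_n$ of order 13 are uniformly $\preceq\delta^{11}n^{13/6}=n^{-1/30}$. So $G_n$ is within $o_P(1)$, in $C^2$ norm, of its Taylor polynomial $P_n$ of degree 12 at the origin.

It follows that $P_n-G\to0$ uniformly in probability. All norms on the polynomials of degree at most 12 are equivalent, so this convergence also holds in $C^2$. Hence $G_n\to G$ in $C^2$, in probability, which proves the second claim. ∎

**Lemma 4.** *The score $S$ has mean zero and finite variance. If $S_i$ is its value at observation $i$, then*

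$$\sqrt n\,\hat l_n^{[1]}(\theta_0)=n^{-1/2}\sum_iS_i+o_P(1).$$

**Proof.** All quantities are evaluated at $\theta_0$.

*The score.* For smooth compactly supported $\varphi$, (2) gives

$$\int\varphi\,\nabla_\theta p_\theta=\nabla_\theta E\varphi(\theta^\top X,Y)=E\{V\partial_t\varphi(T,Y)\}=\int mp\,\partial_t\varphi.$$

Thus $\nabla_\theta p_\theta=-\partial_t(mp)$, and

$$\psi_i:=\nabla_\theta\log p_\theta(\theta^\top X_i,Y_i)=U_i\,\partial_t\log p(Z_i)-m'(T_i).$$

Subtracting the marginal analogue gives $S=U\,\partial_t\log f_{\theta_0}(Y|T)$. This has mean zero and finite variance by (2), B3 and B5.

Put $\hat\psi_i=\nabla_\theta\log\hat r^{-i}(\theta^\top X_i,Y_i)$ and $\xi_i=\hat\psi_i-\psi_i$. It remains to prove that $n^{-1/2}\sum_i\xi_i=o_P(1)$. Direct differentiation gives

$$\hat\psi_n=\sum_jw_j(Z_n)\gamma_j,\qquad\gamma_j=(V_n-V_j)\kappa(T_n-T_j).$$

Substituting $V_i=m(T_i)+U_i$, we obtain the exact identity

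$$\xi_n=U_n\,\partial_t\log(\hat r/p)(Z_n)+\lambda(Z_n)-\zeta(Z_n),\qquad\zeta(z)=\sum_jU_j\kappa(t-T_j)w_j(z).\tag{12}$$

Given $\mathcal G=\sigma(Z_1,\dots,Z_n)$, the $U_i$ are independent and centred, with bounded second moments.

*Reduction to three terms.* Let $E_i$ denote integration over observation $i$. Let $\hat\psi_i^j$ and $\xi_i^j$ be computed without observation $j$. The $E_i$ are commuting orthogonal projections, and $\Pi=(I-E_i)(I-E_j)$ annihilates $\xi_i^j$ and $\xi_j^i$. For $i\ne j$, therefore,

$$E\big[(\xi_i-E_i\xi_i)^\top(\xi_j-E_j\xi_j)\big]=E\big[\{\Pi(\xi_i-\xi_i^j)\}^\top\Pi(\xi_j-\xi_j^i)\big]\le E|\xi_i-\xi_i^j|^2,$$

by Cauchy–Schwarz and symmetry. Summing over $i$ and $j$ yields

$$E\Big|n^{-1/2}\sum_i\xi_i\Big|\le\Big(\sum_{j<n}E|\xi_n-\xi_n^j|^2+E|\xi_n|^2\Big)^{1/2}+\sqrt n\,E|E_n\xi_n|.\tag{13}$$

We show that each of the three terms tends to zero.

*First term.* We have $\xi_n-\xi_n^j=w_j(Z_n)(\gamma_j-\hat\psi_n^j)$. Here $\hat\psi_n^j$ is a convex combination of the other $\gamma_i$, with $\mathcal G$-measurable weights. The bound on $\kappa$ and the Lipschitz property of $m$ give $E(|\gamma_i|^2|\mathcal G)\le Ch_1^{-2}$. By Lemma 1,

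$$\sum_{j<n}E|\xi_n-\xi_n^j|^2\le Ch_1^{-2}E\int\sum_jw_j^2\,p=o(n^{1/3-1/2}).$$

*Second term.* Conditioning on $\mathcal G$ gives the same bound for $E|\zeta(Z_n)|^2$, and Lemma 1 gives $E|\lambda(Z_n)|^2\to0$. The remaining part of (12) has second moment at most $CE\|\sqrt p\,\partial_t\log(\hat r/p)\|^2$.

By B5, $\sqrt p$ has the weak $t$-derivative $\partial_tp/(2\sqrt p)\in L^2$, as is seen by letting $\eta\downarrow0$ in $\sqrt{p+\eta}$. Consequently

$$\sqrt p\,\partial_t\log(\hat r/p)=2\partial_t\Delta-\Delta\,\partial_t\log\hat r.$$

The last product has norm at most $C\|\Delta\|/h_1$, which tends to zero in mean square.

To bound $\partial_t\Delta$, let $\tau=n^{-1/4}$ and $\mathcal D\phi(t,y)=\{\phi(t+\tau,y)-\phi(t-\tau,y)\}/(2\tau)$. By B6, $|\partial_t^3\sqrt{\hat r}|\le Ch_1^{-3}\sqrt{\hat r}$, and $\|\sqrt{\hat r}\|=1$. Taylor's formula and the continuity of translations in $L^2$ give

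$$\begin{aligned}\|\partial_t\Delta\|&\le\|(\partial_t-\mathcal D)\sqrt{\hat r}\|+\|\mathcal D\Delta\|+\|(\mathcal D-\partial_t)\sqrt p\|\\&\le C\tau^2h_1^{-3}+n^{1/4}\|\Delta\|+o(1).\end{aligned}$$

Since $\tau^2h_1^{-3}=(nh_1^6)^{-1/2}$, this tends to zero in mean square by B4 and Lemma 1. Hence $E|\xi_n|^2\to0$.

*Third term.* Both $\lambda\hat r$, by (5), and $\zeta\hat r=(n-1)^{-1}\sum_jU_j\partial_tk(z-Z_j)$ are $t$-derivatives with integral zero. Thus (12) gives

$$E_n\xi_n=\int(\lambda-\zeta)p=\int(\lambda-\zeta)(p-\hat r).$$

Since $(p-\hat r)^2\le2\Delta^2(p+\hat r)$, Cauchy–Schwarz and Lemma 1 give

$$E\Big|\int\lambda(p-\hat r)\Big|\le\Big(2E\|\Delta\|^2\cdot E\int|\lambda|^2(p+\hat r)\Big)^{1/2}=o(n^{-1/2}).$$

For $\zeta$, use the conditional independence of the $U_j$, then Cauchy–Schwarz and $\sum_jw_j=1$:

$$E\Big(\Big|\int\zeta(p-\hat r)\Big|^2\,\Big|\,\mathcal G\Big)\le\frac C{h_1^2}\sum_j\Big(\int w_j|p-\hat r|\Big)^2\le\frac C{h_1^2}\|\Delta\|^2\max_j\int w_j(p+\hat r).$$

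The maximum is $\preceq n^{-1}$ by Lemma 2. Take square roots and expectations, and apply Cauchy–Schwarz once more. For $0<\eta<1/12$ this gives

$$E\Big|\int\zeta(p-\hat r)\Big|=O(n^{1/6-1/4-1/2+\eta})=o(n^{-1/2}).$$

The right-hand side of (13) therefore tends to zero. Subtracting the marginal analogue completes the proof. ∎

**Proof of Theorem 2.** This is contained in the first claim of Lemma 3. ∎

## Appendix B Proof of Proposition 1

a) The gap between the two largest of $n$ independent normal observations, multiplied by $\sqrt{\log n}$, has an exponential limit law. For any fixed $C$, the largest $Y_i$ is thus farther than $Ch_2$ from all the others with probability tending to one. For that $i$, $\hat r^{-i}(\theta^\top X_i,Y_i)=0$ for every $\theta$.

b) Let $Y_{j(i)}$ be the nearest neighbour of $Y_i$. By a union bound, the following hold with probability tending to one:

- all $|X_i|$ and $|Y_i|$ are at most $\log n$;
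- for all distinct $i,j,j'$, both $|Y_j-Y_{j'}|$ and $|2Y_i-Y_j-Y_{j'}|$ exceed $n^{-4}$.

For each $i$, the squared distances $(Y_i-Y_j)^2$, $j\neq i$, then differ from one another by at least $n^{-8}$. Since $h_2=\exp(-n)$, the term $j(i)$ is the largest in $\hat r^{-i}(\theta^\top X_i,Y_i)$ for every $\theta\in\Theta$.

The logarithm of a sum of at most $n$ positive terms is within $\log n$ of the logarithm of its largest term. Therefore, uniformly in $\theta$,

$$2h_1^2\hat l_n(\theta)=c_n-\theta^\top A_n\theta+\frac1n\sum_i\min_{j\ne i}\{\theta^\top(X_i-X_j)\}^2+O(h_1^2\log n),$$

where $c_n$ does not depend on $\theta$ and $A_n=n^{-1}\sum_i(X_i-X_{j(i)})(X_i-X_{j(i)})^\top$.

On a line, the squared nearest-neighbour distances sum to at most twice the squared range. So the third term on the right is $O(n^{-1}\log^2n)$, and so is $n^{-1}\sum_i(Y_i-Y_{j(i)})^2$.

Write $X_i=Y_i\theta_0/3+W_i$. The $W_i$ are independent of one another and of all the responses, with law $\mathcal N(0,\Gamma)$, where $\Gamma=I_2-\theta_0\theta_0^\top/3$. Each index equals $j(i)$ for at most two values of $i$. Given the responses, each difference $W_i-W_{j(i)}$ is therefore independent of all but a bounded number of the others. Chebyshev's inequality gives $A_n\to2\Gamma$ in probability.

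Hence $2h_1^2\hat l_n(\theta)-c_n$ converges uniformly in probability to $-2\theta^\top\Gamma\theta=-\frac43(1-b+b^2)$. The unique maximiser of this function is $b=1/2$. ∎
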